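\documentclass[pra,notitlepage,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\LOCC}{\mathrm{LOCC}}
\newcommand{\SEP}{\mathrm{SEP}}
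\newcommand{\NE}{\mathrm{NE}}

\begin{document}

\title{Entanglement and Distinguishability as Complementary Resources:\\ Local Discrimination of Random States Requires State Merging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Reading classical information from a quantum system competes with the quantum resources that the system carries. We study this trade-off for entanglement, for Gaussian random pure states with an arbitrary mean state $\rho$ shared by a fixed number $m$ of parties. We prove that such states can be told apart locally only if their superpositions can be merged at a single party. The average probability that a separable measurement identifies one of $k$ states is at most $\varepsilon$ plus the sum, over the parties, of the fidelity with which $\log k-O(1)$ encoded qubits can be transferred to that party. The constant is not explicit, but depends only on $m$ and $\varepsilon$. For mean state $\rho^{\otimes n}$, the optimal local decoding rate is $\max_v\min_{T\ni v}S(\rho_T)$, with a strong converse. Given many copies of any fixed pure resource state, teleporting all shares to one party is rate-optimal for distinguishing a Haar-random basis. For two parties, we also find the region of positive rates of decoded bits and retained ebits, which is the same for one-way local protocols and for all non-entangling instruments.
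\end{abstract}

\maketitle

\section{Introduction}

Complementarity limits what can be learned about a quantum system while its quantum features are kept~\cite{Bohr}. Its best-known quantitative form weighs path information against fringe visibility~\cite{Englert}. Liu, Zhu, Yin and Wang recast this balance as a statement about resources~\cite{Liu}. If a maximally incoherent operation identifies one of $k$ equiprobable orthogonal pure states in dimension $d$, then the $\log k$ classical bits (c-bits) obtained and the coherence left behind add up to at most $\log d$. They proposed looking for corresponding relations for other resources, entanglement among them.

For entanglement, the question concerns discrimination by local operations and classical communication (LOCC)~\cite{Bennett,Walgate}. With two parties, entropic inequalities bound the locally accessible information~\cite{BHSS} and its sum with the remaining entanglement~\cite{HOSS,Ghosh}. Cohen gave related bounds on Schmidt ranks~\cite{Cohen}. The resources needed to distinguish maximally entangled bases, or almost every bipartite basis, are also understood~\cite{BR,B26}.

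Less is known for three or more parties. The geometric measure of entanglement limits the number of distinguishable states~\cite{Hayashi}, and this limit is strong for Haar-random states~\cite{GFE}. Walgate and Scott determined how many generic states can be identified unambiguously with \emph{nonzero} probability~\cite{WS}. Lovitz and Johnston extended their count to an arbitrary pure resource state~\cite{LJ}. These algebraic results do not control the size of the success probability. Bandyopadhyay, Halder and Nathanson asked for a characterization of the \emph{universal} resource states, which allow every basis to be distinguished~\cite{BHN,BHN2}.

One strategy is always available. The parties can use their entanglement to move the unknown state to one laboratory, by teleportation or state merging~\cite{HOW}, and measure it there. This seems wasteful, since it preserves superpositions when only a label is wanted, and since it routes everything through one node. Can a distributed protocol do substantially better?

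In this work, we show that for random ensembles it cannot. Our main theorem bounds the success probability of every separable measurement by the sum of the merging fidelities of the individual parties, up to an error $\varepsilon$ and a constant number of qubits. It is a one-shot statement for an arbitrary mean state, and the constant depends only on $\varepsilon$ and the number of parties. The merging protocols are known~\cite{SVW,HOW,YE,CW}. Our contribution is the converse, which rests on a decomposition of multipartite vectors modelled on the uncrossing of minimum cuts in a graph~\cite{GH}.

In particular, we obtain a single-letter formula for the local decoding rate of random ensembles. We also answer the question of Ref.~\cite{BHN} for pure resources in the limit of many copies and vanishing error, apart from the boundary of the rate region. Finally, for two parties we find the trade-off between c-bits and retained ebits under all non-entangling instruments, which are the counterpart of the operations used in Ref.~\cite{Liu}.

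\section{Quantum state discrimination via local operations}

Parties $i\in[m]=\{1,\dots,m\}$ hold finite-dimensional systems $A_i$. For a state $\rho$ and $T\subseteq[m]$, we write $\rho_T$ for the marginal and $S(\rho_T)$ for its entropy. Logarithms are to base two, and $\Phi_K$ is the maximally entangled state of Schmidt rank $K$.

A measurement is separable (SEP) if each effect is a sum of tensor products of $m$ positive operators. This class contains all LOCC measurements, with any number of rounds. A bipartite instrument $\{\cN_j\}$ is non-entangling (NE) if each $\cN_j$ maps separable positive operators to separable positive operators; compare Ref.~\cite{BP}.

\begin{definition}[Random ensemble]
Let $g_1,\dots,g_k$ be independent circularly symmetric complex Gaussian vectors with $\EE\proj{g_j}=\rho$. The random ensemble with mean state $\rho$ consists of the states $g_j/\|g_j\|$, with priors proportional to $\|g_j\|^2$. Its success probability under a class $\cO$ of measurements is
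\begin{equation}
P_{\cO}(\rho,k)=\EE\sup_{\{M_j\}\in\cO}\frac1k\sum_{j=1}^k\bra{g_j}M_j\ket{g_j}.
\end{equation}
\end{definition}

The measurement is chosen with full knowledge of the ensemble. The average weights each ensemble by $Z=k^{-1}\sum_j\|g_j\|^2$, as in the Scrooge distribution~\cite{JRW,GAP}. Since $\EE Z=1$ and $\operatorname{Var}Z\le1/k$, removing this weight changes $P_\cO$ by at most $k^{-1/2}$. If $\rho$ is maximally mixed on a subspace, the states are Haar random in that subspace. A shared pure resource $\Theta$ is included by replacing $\rho$ with $\rho\otimes\proj\Theta$.

A \emph{hub protocol} with hub $v\in[m]$ has three steps. (I) Every party other than $v$ applies a local instrument. (II) The outcomes are sent to $v$. (III) Party $v$ applies a channel. To quantify merging, we entangle the label with a reference system,
\begin{equation}\label{eq:Gamma}
\ket\Gamma=\frac1{\sqrt k}\sum_{j=1}^k\ket j\otimes\ket{g_j},
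\end{equation}
and define the \emph{merging fidelity}
\begin{equation}
F_v(\rho,k)=\EE\sup_\Lambda\,\bra{\Phi_k}(\mathrm{id}\otimes\Lambda)(\proj\Gamma)\ket{\Phi_k}.
\end{equation}
Here $\Lambda$ ranges over hub protocols whose only output is a $k$-dimensional system at $v$. Thus $F_v$ measures how well $\log k$ randomly encoded qubits can be brought to $v$.

\section{Entanglement manipulation in state discrimination}

A party who has received the encoded system can read its label. Our main result is a converse to this observation.

\begin{theorem}[Discrimination requires merging]\label{thm:main}
For every $m$ and $\varepsilon>0$ there is a constant $C$ with the following property. For every $m$-partite state $\rho$, in any local dimensions, and all positive integers $k,r$ with $k\ge Cr$,
\begin{equation}\label{eq:main}
\begin{aligned}
\max_v F_v(\rho,k)&\le P_\LOCC(\rho,k)\le P_\SEP(\rho,k)\\
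&\le\sum_{v=1}^mF_v(\rho,r)+\varepsilon .
\end{aligned}
\end{equation}
\end{theorem}

Suppose that some separable measurement reads $\log k$ c-bits with probability $p$. Then one party can receive $\log k-O(1)$ qubits with fidelity at least $(p-\varepsilon)/m$, after a single round of messages. The proof shows that the other parties may even use fixed measurements that do not depend on the ensemble.

The same method applies to orthonormal bases. Let $\cB$ be such a basis of $\bigotimes_i\CC^{d_i}$, with uniform priors. Write $P_\cO(\cB|\Theta)$ for the optimal probability of distinguishing it with the help of a resource $\Theta$. Let $G_v(\Theta,\mathbf d)$ be the largest fidelity with which a hub protocol converts $\Theta$ into the \emph{star} $\bigotimes_{i\ne v}\Phi_{d_i}$, where $\Phi_{d_i}$ is shared by $i$ and $v$. The star is the state needed to teleport all shares to $v$.

\begin{theorem}[Universal resources]\label{thm:resource}
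For every $m$ and $\varepsilon>0$ there is a constant $C$ such that, for all dimensions $\mathbf d=(d_1,\dots,d_m)$ and every $m$-partite pure state $\Theta$,
\begin{equation}\label{eq:resource}
\begin{aligned}
\max_vG_v(\Theta,\mathbf d)&\le\inf_\cB P_\LOCC(\cB|\Theta)\\
&\le\EE_\cB P_\SEP(\cB|\Theta)\\
&\le\sum_{v=1}^mG_v(\Theta,\lceil\mathbf d/C\rceil)+\varepsilon .
\end{aligned}
\end{equation}
The expectation is over a Haar-random basis, with $\Theta$ fixed.
\end{theorem}

There is no restriction on the dimension of $\Theta$. In particular, every universal pure resource yields, with fidelity at least $(1-\varepsilon)/m$, a star that is only $O(1)$ ebits per edge short of full teleportation.

Both theorems are proved in Appendix~\ref{app:oneshot}, along the following lines. Merging at $v$ can only be obstructed by a set $T\ni v$ whose marginal has appreciable weight on a small subspace. If such small sets partition $[m]$, then product effects have too few parameters to single out one of many random states. The difficulty is that the obstructions for different parties may overlap, and may occur in superposition, so that their projectors need not commute. Appendix~\ref{app:uncross} shows that they can nevertheless be uncrossed. In a suitable limit, every vector is an orthogonal sum of a part spanned by vectors with small partitions and, for each $v$, a part that can be merged at $v$.

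\section{Entanglement-distinguishability duality}

For many copies, the sum and the maximum in Eq.~\eqref{eq:main} lead to the same rate. Define
\begin{equation}
R^*(\rho)=\max_{v\in[m]}\ \min_{v\in T\subseteq[m]}S(\rho_T).
\end{equation}

\begin{theorem}[Local decoding rate]\label{thm:rate}
Let $\rho$ be an $m$-partite state, $R>0$ and $k=\lceil2^{nR}\rceil$. If $R<R^*(\rho)$, then $P_\LOCC(\rho^{\otimes n},k)\to1$. If $R>R^*(\rho)$, then $P_\SEP(\rho^{\otimes n},k)\to0$. Both limits are approached exponentially fast. Moreover,
\begin{equation}\label{eq:minmax}
R^*(\rho)=\min_\pi\max_{T\in\pi}S(\rho_T),
\end{equation}
where $\pi$ ranges over the partitions of $[m]$.
\end{theorem}

The minimum over $T\ni v$ is the asymptotic entanglement of assistance between $v$ and a purifying reference~\cite{SVW,HOW}. Hence the parties can decode as many c-bits from a random ensemble as the best-placed party can receive qubits, and no more. The next statement gives the entanglement that must be supplied to read a complete basis.

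\begin{proposition}\label{prop:region}
Let $\Theta$ be an $m$-partite pure state and let $d_i=\lceil2^{nq_i}\rceil$ with $q_i>0$. If some party $v$ satisfies
\begin{equation}\label{eq:region}
\sum_{i\in T}q_i<S(\Theta_T)\quad\text{for all nonempty }T\not\ni v,
\end{equation}
then $\inf_\cB P_\LOCC(\cB|\Theta^{\otimes n})\to1$. If for every $v$ one of these inequalities is strictly reversed, then $\EE_\cB P_\SEP(\cB|\Theta^{\otimes n})\to0$.
\end{proposition}

Condition~\eqref{eq:region} describes the entanglement combing region of Yang and Eisert~\cite{YE}, so the first assertion follows from their work. The second shows that combing followed by teleportation is rate-optimal.

We now ask how much entanglement can remain after discrimination, for two parties $A$ and $B$. In analogy with the post-discrimination coherence of Ref.~\cite{Liu}, we require one instrument both to name the state and to deliver $\Phi_K$. Its figure of merit is
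\begin{equation*}
J_\cO(\rho,k,K)=\EE\sup_{\{\cN_j\}\in\cO}\frac1k\sum_j\bra{\Phi_K}\cN_j(\proj{g_j})\ket{\Phi_K}.
\end{equation*}

\begin{theorem}[Entanglement-distinguishability duality relation]\label{thm:dual}
Let $\rho$ be bipartite, $R,E>0$, $k=\lceil2^{nR}\rceil$ and $K=\lceil2^{nE}\rceil$. If
\begin{equation}\label{eq:dual}
\begin{gathered}
R+E<\max\{S(\rho_A),S(\rho_B)\},\\
R<S(\rho),\qquad E<\min\{S(\rho_A),S(\rho_B)\},
\end{gathered}
\end{equation}
then one-way LOCC achieves $J(\rho^{\otimes n},k,K)\to1$. If one of these inequalities is strictly reversed, then $J_\NE(\rho^{\otimes n},k,K)\to0$. Furthermore, if $R>\max\{S(\rho_A),S(\rho_B)\}$, then
\begin{equation}\label{eq:oneebit}
\limsup_{n\to\infty}J_\NE(\rho^{\otimes n},k,2)\le\tfrac12 .
\end{equation}
\end{theorem}

On the first face of this region, every additional c-bit costs one ebit. The closest earlier result is the LOCC inequality of Ref.~\cite{HOSS}, which bounds information plus output entanglement by $S(\rho_A)+S(\rho_B)$ minus the input entanglement. For LOCC, it gives a weak converse for the same face once the input entanglement is identified with the smaller local entropy. Theorem~\ref{thm:dual} gives a strong converse for every non-entangling instrument. The results of this section are proved in Appendix~\ref{app:rates}.

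\section{Boundary cases of duality}

We first consider a network in which each party holds $n$ qubits and each pair shares pure entanglement at rate $e$. A set of $t$ parties has entropy $t(m-t)e$, so by Proposition~\ref{prop:region} the threshold for distinguishing a Haar-random basis is $e=1$. By contrast, $e>1/\lceil m/2\rceil$ suffices whenever the parties are grouped into two laboratories. Bipartite arguments therefore underestimate the cost by a factor $\lceil m/2\rceil$. The set of sufficient networks is also not convex for $m\ge3$. Each of the $m$ stars is sufficient, but their average, with $e=2/m$, is not.

Next, the sum in Theorem~\ref{thm:main} cannot be replaced by a maximum. Let $\rho$ be the state in which all parties hold a uniformly random label $u\in[m]$, party $u$ also holds a maximally mixed $d$-level system, and the others hold fixed pure states. As $d\to\infty$, reading $u$ and measuring at party $u$ gives $P_\LOCC(\rho,k)\to1$. The branch $u=v$ has weight $1/m$, and the other branches occupy fewer than $m$ dimensions at $v$. The triangle inequality of Appendix~\ref{app:sep} then gives $F_v(\rho,r)^{1/2}\le m^{-1/2}+(m/r)^{1/2}$.

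Finally, Theorem~\ref{thm:dual} has two notable endpoints. As $R$ approaches $S(\rho)$, the retained entanglement approaches the hashing bound $\max\{S(\rho_A),S(\rho_B)\}-S(\rho)$~\cite{DW}, when this is positive. The other endpoint is $E=0$. Every measurement with a purely classical output is non-entangling, just as every such measurement is incoherent~\cite{Liu}. For the maximally mixed state on $\CC^d\otimes\CC^d$, non-entangling instruments can therefore decode at all rates below $2\log d$. Yet by Eq.~\eqref{eq:oneebit}, asking for a single ebit in total lowers this threshold to $\log d$.

\section{Conclusion}

For random ensembles and a fixed number of parties, reading a label locally requires the ability to merge almost as many qubits at one party. This determines the local decoding rate and the rate at which pure resources enable arbitrary joint measurements. For two parties, merging also gives the optimal exchange between c-bits and ebits, even among non-entangling instruments.

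Several questions remain open. The constant in Theorems~\ref{thm:main} and~\ref{thm:resource} comes from a compactness argument, and we have no explicit bound on it. Our characterization of resources is restricted to pure states, and the trade-off with retained entanglement to two parties. Structured ensembles can be much easier to distinguish than random ones, and it would be useful to find explicit ensembles that are equally hard.

\appendix
\onecolumngrid

\section{Merging via random local instruments}\label{app:merge}

In the appendices, $A_0$ is a reference system and $T^c$ denotes the complement of $T$ in $\{0,1,\dots,m\}$. For a vector $z$ on $A_0A_1\cdots A_m$, let $z_T$ be the marginal of $\proj z$ on $A_T=\bigotimes_{i\in T}A_i$. Let $w_T(z,\lambda)$ be the sum of the eigenvalues of $z_T$ that exceed $\lambda$. The Schmidt decomposition gives $w_T=w_{T^c}$.

Fix a hub $v\in[m]$ and positive integers $K_i$ for all $i\ne v$, including $i=0$. Put $K_U=\prod_{i\in U}K_i$ and $L=\prod_{i\ne v}K_i$. Let $\Xi_i:A_i\to\CC^{K_i}$ be independent matrices with independent complex Gaussian entries of mean zero and variance $1/K_i$. Since $\EE\,\Xi_i^\dagger\Xi_i=I$, each $\Xi_i$ is the Kraus operator of a local instrument whose outcome is the matrix itself. With $\Xi=\bigotimes_{i\ne v}\Xi_i$ and $\Phi_L=\bigotimes_{i\ne v}\Phi_{K_i}$, define
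\begin{equation}
f(\Psi)=\EE\max_\Lambda\,\bra{\Phi_L}(\mathrm{id}\otimes\Lambda)(\Xi\proj\Psi\Xi^\dagger)\ket{\Phi_L},
\end{equation}
where $\Lambda$ ranges over channels from $A_v$ to $\CC^L$.

If $\Psi$ purifies $\rho$ and $K_0=k$, then $\Xi_0\Psi$ has the law of the vector $\Gamma$ in Eq.~\eqref{eq:Gamma}. Taking the other $K_i$ equal to one gives $f(\Psi)\le F_v(\rho,k)$. If instead $A_0$ is trivial and $K_0=1$, then $f(\Theta)\le G_v(\Theta,\mathbf K)$.

The next lemma is a Gaussian form of multiparty decoupling. Its expansion into terms of mean zero is due to Colomer and Winter~\cite{CW} and to Cheng, Gao and Berta~\cite{CGB}.

\begin{lemma}\label{lem:merge}
Let $\|\Psi\|=1$, $\|z\|\le1$ and $\eta>0$, and set
\begin{equation}
\Delta=\sum_{U\not\ni v,\ K_U>1}\Big[2^m\,w_U(z,\eta/K_U)+\sqrt\eta\Big].
\end{equation}
Then $|\langle z|\Psi\rangle|\le\|z\|\sqrt{f(\Psi)}+\sqrt\Delta$.
\end{lemma}

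\begin{proof}
Let $\cD_i(X)=\Xi_iX\Xi_i^\dagger-\tr(X)I/K_i$ and $\cD_U=\bigotimes_{i\in U}\cD_i$. Wick's formula gives $\EE\tr[\cD_i(X)^\dagger\cD_i(Y)]=\tr X^\dagger Y$. By independence, $\EE\|\cD_U(X)\|_2^2=\|X\|_2^2$ for every operator $X$ on $A_U$, and hence
\begin{equation}
\EE\|\cD_U(X)\|_1\le\sqrt{K_U}\,\|X\|_2 .
\end{equation}
For $X\ge0$, expanding the tensor product also gives $\EE\|\cD_U(X)\|_1\le2^{|U|}\tr X$. Split the spectrum of $z_U$ at $\eta/K_U$. Applying the first bound to the lower part and the second to the upper part yields
\begin{equation}
\EE\|\cD_U(z_U)\|_1\le\sqrt\eta+2^m\,w_U(z,\eta/K_U).
\end{equation}

The marginal of $\Xi z$ on $\bigotimes_{i\ne v}\CC^{K_i}$ is
\begin{equation}
\sigma=\sum_{U\not\ni v}\cD_U(z_U)\otimes\bigotimes_{i\notin U\cup\{v\}}\frac I{K_i}.
\end{equation}
The terms with $K_U=1$ add up to $qI/L$, where $q=\|(\bigotimes_{i:K_i=1}\Xi_i)z\|^2\ge0$. Therefore $\EE\|\sigma-qI/L\|_1\le\Delta$.

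By the polar decomposition there is an isometry $V:A_v\to\CC^L\otimes A'$, depending measurably on $\Xi$, with $V\Xi z=\sqrt L(\sqrt\sigma\otimes I)\ket{\Phi_L}\ket0$. The squared distance of this vector from $\sqrt q\ket{\Phi_L}\ket0$ is
\begin{equation}
\big\|\sqrt\sigma-\sqrt{q/L}\,I\big\|_2^2\le\|\sigma-qI/L\|_1,
\end{equation}
by the Powers--St\o rmer inequality. Consequently the operator $W=\EE[\Xi^\dagger V^\dagger(\proj{\Phi_L}\otimes I_{A'})V\Xi]$ satisfies $0\le W\le I$ and $\bra z(I-W)\ket z\le\Delta$. Using the same $V$ on the input $\Psi$ shows that $\bra\Psi W\ket\Psi\le f(\Psi)$. The claim follows by applying the Cauchy--Schwarz inequality to both terms of $\langle z|\Psi\rangle=\bra zW\ket\Psi+\bra z(I-W)\ket\Psi$.
\end{proof}

\section{Separable measurements and partitions of low rank}\label{app:sep}

For a vector $\Psi$ that need not be normalized, put $g_j=(\bra{\xi_j}\otimes I)\Psi$, where the $\xi_j$ are independent standard complex Gaussian vectors in $A_0$. Define
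\begin{equation}
\nu_k(\Psi)=\Big(\EE\sup_{\{M_j\}\in\SEP}\frac1k\sum_j\bra{g_j}M_j\ket{g_j}\Big)^{1/2}.
\end{equation}
If $\Psi$ purifies $\rho$, then $\nu_k(\Psi)^2=P_\SEP(\rho,k)$. For fixed $\xi_j$ and $M_j$, the square root of the sum is a seminorm in $\Psi$. Suprema and $L^2$ norms preserve the triangle inequality, so $\nu_k$ is a seminorm, and $\nu_k(\Psi)\le\|\Psi\|$. The same reasoning applies to the square roots of $F_v$ and $J_\NE$.

We bound $\nu_k$ by the moment method on the symmetric subspace; see Ref.~\cite{Harrow}.

\begin{lemma}\label{lem:sep}
Let $\pi$ be a partition of $[m]$, and suppose that $\rank\Psi_T\le D$ for every $T\in\pi$, where $D$ is a positive integer. Then
\begin{equation}
\nu_k(\Psi)^2\le2^{2m+1}\,\frac{D+\lceil\log k\rceil}k\,\|\Psi\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
For a product vector $b$ on $A_1\cdots A_m$, let $y_b=(I\otimes\bra b)\Psi\in A_0$. By the rank assumption, all $y_b$ are images of product vectors in $\bigotimes_{T\in\pi}\CC^D$ under one linear map. Put $t=D+\lceil\log k\rceil$. The vectors $y_b^{\otimes t}$ then span a subspace of $\mathrm{Sym}^t(A_0)$ of dimension at most $\binom{D+t-1}t^m\le4^{mt}$. Let $\Pi$ be its projector, and let $\mu=\max_j\|\Pi\xi_j^{\otimes t}\|^{2/t}$. For all $j$ and $b$,
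\begin{equation}
|\langle b|g_j\rangle|^2=|\langle\xi_j|y_b\rangle|^2\le\mu\,\|y_b\|^2 .
\end{equation}
The operator $\EE\proj{\xi_j}^{\otimes t}$ is $t!$ times the symmetric projector. Jensen's inequality therefore gives $\EE\mu\le(k\,t!\,4^{mt})^{1/t}\le2^{2m+1}t$.

A separable measurement has effects $M_j=\sum_l\proj{b_{jl}}$ with product vectors $b_{jl}$, and completeness gives $\sum_{j,l}\|y_{b_{jl}}\|^2=\|\Psi\|^2$. Thus $\sum_j\bra{g_j}M_j\ket{g_j}\le\mu\|\Psi\|^2$ for every such measurement, which proves the lemma.
\end{proof}

\section{Uncrossing in multipartite Hilbert spaces}\label{app:uncross}

Fix $m$, a sequence of finite-dimensional spaces $\cH_n=A_0^{(n)}\otimes\dots\otimes A_m^{(n)}$, and positive integers $r_n$. In this appendix and the next, $\lim_n$ is the limit along a fixed nonprincipal ultrafilter. The ultraproduct $\cH$ consists of the bounded sequences $x=[x_n]$ with $x_n\in\cH_n$, modulo those with $\lim_n\|x_n\|=0$. It is a Hilbert space with inner product $\lim_n\langle x_n|y_n\rangle$, and bounded sequences of operators act on it termwise~\cite{Heinrich}.

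For $T\subseteq\{0,\dots,m\}$, call a projection on $\cH$ \emph{$T$-small} if it is given by projectors $\Pi_n$ on $A_T^{(n)}$ with $\sup_n(\rank\Pi_n)/r_n<\infty$. These sequences form a directed set, since two of them are dominated termwise by the projectors onto the sums of their ranges. Let $\sP_T$ be the strong limit of this increasing net of projections, and put $\sQ_T=I-\sP_T$. In particular, $\sP_\emptyset=I$.

The range of $\sP_T$ is the closure of the set of vectors with a representative of Schmidt rank $O(r_n)$ across the cut $T|T^c$. Hence $\sP_T=\sP_{T^c}$. For disjoint $T$ and $U$, the projections $\sP_T$ and $\sP_U$ are strong limits of commuting operators. Passing to complements, we obtain
\begin{equation}\label{eq:commute}
\sP_T\sP_U=\sP_U\sP_T\qquad\text{if }T\cap U=\emptyset\text{ or }U\subseteq T .
\end{equation}

\begin{lemma}\label{lem:spectral}
Let $x=[x_n]$, and let $\Pi_n^\eta$ be the spectral projector of $(x_n)_T$ for the eigenvalues above $\eta/r_n$. Then $x^\eta=[\Pi_n^\eta x_n]$ converges to $\sP_Tx$ as $\eta\downarrow0$. If $\sP_Tx=0$, then $\lim_nw_T(x_n,\eta/r_n)=0$ for every $\eta>0$.
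\end{lemma}

\begin{proof}
Since $\rank\Pi_n^\eta\le\|x_n\|^2r_n/\eta$, these projections are $T$-small. They increase as $\eta$ decreases, so $x^\eta$ converges to some $x^0$ in the range of $\sP_T$. The marginal of $(I-\Pi_n^\eta)x_n$ on $T$ has norm at most $\eta/r_n$. If $\Pi$ is $T$-small with ranks at most $cr_n$, it follows that $\|\Pi(x-x^\eta)\|^2\le c\eta$. Thus $\Pi(x-x^0)=0$ for every such $\Pi$, and $x^0=\sP_Tx$. Finally, $\lim_nw_T(x_n,\eta/r_n)=\|x^\eta\|^2\le\|\sP_Tx\|^2$.
\end{proof}

For overlapping sets, commutation is replaced by the two identities below. They are analogues of weak monotonicity and strong subadditivity. The norm estimate in their proof is related to the operator form of weak monotonicity found by Lin, Kim and Hsieh~\cite{LKH}.

\begin{lemma}\label{lem:uncross}
For all $T,U\subseteq\{0,\dots,m\}$,
\begin{equation}
\sQ_{T\setminus U}\sQ_{U\setminus T}\sP_T\sP_U=0,\qquad \sQ_{T\cap U}\sQ_{T\cup U}\sP_T\sP_U=0 .
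\end{equation}
\end{lemma}

\begin{proof}
Write $a=T\setminus U$, $b=T\cap U$ and $c=U\setminus T$. We first show that finite-dimensional operators $X$ on $ab$ and $Y$ on $bc$ satisfy
\begin{equation}\label{eq:overlap}
\|XY\|^2\le\|\tr_bX^\dagger X\|\;\|\tr_bYY^\dagger\| .
\end{equation}
Let $X_{ij}$ and $Y_{jl}$ be their blocks in a basis of $b$. These act on $a$ and on $c$ respectively, so they commute. For unit vectors $u=\sum_iu_i\otimes\ket i_b$ and $y=\sum_ly_l\otimes\ket l_b$,
\begin{equation}
|\bra uXY\ket y|^2=\Big|\sum_{i,j,l}\langle Y_{jl}^\dagger u_i|X_{ij}y_l\rangle\Big|^2\le\Big(\sum_{i,j,l}\|Y_{jl}^\dagger u_i\|^2\Big)\Big(\sum_{i,j,l}\|X_{ij}y_l\|^2\Big).
\end{equation}
Since $\sum_{j,l}Y_{jl}Y_{jl}^\dagger=\tr_bYY^\dagger$ and $\sum_{i,j}X_{ij}^\dagger X_{ij}=\tr_bX^\dagger X$, this proves Eq.~\eqref{eq:overlap}.

Now let $\Pi$ be $T$-small, let $\Pi'$ be $U$-small, and fix $\delta>0$. The positive operator $\tr_b\Pi_n$ has trace $O(r_n)$. Its spectral projectors for the eigenvalues above $\delta$ therefore define an $a$-small projection. Let $\Sigma$ be any $a$-small projection that dominates it termwise. Choose a $c$-small $\Sigma'$ in the same way from $\tr_b\Pi'_n$. Applying Eq.~\eqref{eq:overlap} with $X=\Pi_n(I-\Sigma_n)$ and $Y=(I-\Sigma'_n)\Pi'_n$ gives
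\begin{equation}
\|\Pi(I-\Sigma)(I-\Sigma')\Pi'\|\le\delta .
\end{equation}
Take strong limits in $\Sigma$ and $\Sigma'$, then let $\delta\downarrow0$, and then take strong limits in $\Pi$ and $\Pi'$. This yields $\sP_T\sQ_a\sQ_c\sP_U=0$, which is the first identity by Eq.~\eqref{eq:commute}. The second identity is the first one applied to $T$ and $U^c$.
\end{proof}

For a family $\pi$ of pairwise disjoint subsets of $[m]$, let $\sP_\pi=\prod_{T\in\pi}\sP_T$. The factors commute, so $\sP_\pi$ projects onto the intersection of their ranges. Let $\cF_s$ be the closed span of the ranges of all $\sP_\pi$ such that $\pi$ covers $\{1,\dots,s\}$. The empty family is allowed for $s=0$, so
\begin{equation}
\cH=\cF_0\supseteq\cF_1\supseteq\dots\supseteq\cF_m .
\end{equation}
Every $x\in\cH$ thus has an orthogonal decomposition
\begin{equation}\label{eq:decomp}
x=x_{\rm part}+z_1+\dots+z_m,\qquad x_{\rm part}\in\cF_m,\quad z_v\in\cF_{v-1}\cap\cF_v^\perp .
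\end{equation}
The central step is that no small set obstructs the merging of $z_v$ at $v$.

\begin{lemma}[Hub decomposition]\label{lem:hub}
If $z\in\cF_{v-1}\cap\cF_v^\perp$, then $\sP_Uz=0$ for every $U\subseteq[m]$ containing $v$.
\end{lemma}

\begin{proof}
Fix such a set $U$. Let $\sN$ project onto the common kernel of the $\sP_{U'}$ with $v\in U'\subsetneq U$, where $\sN=I$ if $U=\{v\}$. Then $\sN=\sN\sQ_{U'}$ for each of these $U'$. By Eq.~\eqref{eq:commute}, both $\sN$ and $\sP_U$ commute with $\sP_T$ whenever $T$ contains $U$ or is disjoint from it. In particular, $\sN\sP_U$ is a projection. We claim that
\begin{equation}\label{eq:claim}
\sN\sP_U\,\cF_{v-1}\subseteq\cF_v .
\end{equation}

It suffices to consider a vector $y=\sP_\pi y$, where $\pi$ covers $\{1,\dots,v-1\}$. Put $y'=\sN\sP_Uy$, so that $\sP_Uy'=y'$. We examine each $T\in\pi$.

(i) If $v\notin T$, then $\sP_{T\setminus U}y'=y'$. For $T\cap U=\emptyset$ this follows by commutation. Otherwise $U\setminus T$ is a proper subset of $U$ containing $v$, and Lemma~\ref{lem:uncross} gives
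\begin{equation}
\sQ_{T\setminus U}\,y'=\sN\,\sQ_{T\setminus U}\sQ_{U\setminus T}\sP_U\sP_T\,y=0 .
\end{equation}

(ii) If $v\in T$, then $\sP_{T\cup U}y'=y'$. For $U\subseteq T$ this follows by commutation. Otherwise $T\cap U$ is a proper subset of $U$ containing $v$, and Lemma~\ref{lem:uncross} gives
\begin{equation}
\sQ_{T\cup U}\,y'=\sN\,\sQ_{T\cup U}\sQ_{T\cap U}\sP_U\sP_T\,y=0 .
\end{equation}

Let $T_v$ be the member of $\pi$ containing $v$, or the empty set if there is none. The set $U\cup T_v$ and the sets $T\setminus U$ with $v\notin T\in\pi$ form a disjoint family $\pi'$ that covers $\{1,\dots,v\}$. We have shown that $\sP_{\pi'}y'=y'$, which proves Eq.~\eqref{eq:claim}.

Since $z\in\cF_{v-1}$ and $z\perp\cF_v$, it follows that $\|\sN\sP_Uz\|^2=\bra z\sN\sP_U\ket z=0$. By induction on $|U|$ we may assume that $\sN z=z$. Hence $\sP_Uz=\sP_U\sN z=0$.
\end{proof}

\begin{lemma}\label{lem:limit}
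Suppose that $k_n/r_n\to\infty$, and decompose $x=[\Psi_n]$ as in Eq.~\eqref{eq:decomp}. Then $\lim_n\nu_{k_n}(\Psi_n)^2\le\sum_v\|z_v\|^2$.
\end{lemma}

\begin{proof}
The formula $\nu([y_n])=\lim_n\nu_{k_n}(y_n)$ defines a seminorm on $\cH$ with $\nu(y)\le\|y\|$. Its kernel is therefore a closed subspace. Let $\pi$ be a partition of $[m]$, and let $\Pi_T$ be $T$-small for each $T\in\pi$. Vectors in the range of $\prod_{T\in\pi}\Pi_T$ have representatives of rank $O(r_n)$ on all blocks simultaneously, so $\nu$ vanishes on them by Lemma~\ref{lem:sep}. Taking strong limits and closed spans, we see that $\nu$ vanishes on $\cF_m$. Thus $\nu(x)\le\|z_1+\dots+z_m\|$, and orthogonality completes the proof.
\end{proof}

\section{Entanglement manipulation within state discrimination}\label{app:oneshot}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After a hub protocol, let $v$ measure its output in the computational basis. Since $\proj{\Phi_k}\le\sum_j\proj{jj}$, this gives $F_v(\rho,k)\le P_\LOCC(\rho,k)$. The second inequality holds because LOCC measurements are separable.

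Suppose that no constant $C$ gives the last inequality for some $m$ and $\varepsilon$. Then there are states $\rho_n$ and integers $k_n\ge nr_n$ with
\begin{equation}\label{eq:contra}
P_\SEP(\rho_n,k_n)>\sum_vF_v(\rho_n,r_n)+\varepsilon .
\end{equation}
Let $\Psi_n$ purify $\rho_n$, and decompose $x=[\Psi_n]$ as in Eq.~\eqref{eq:decomp}. Fix $v$, and choose a representative $z_v=[z_n]$ with $\|z_n\|\le1$.

Apply Lemma~\ref{lem:merge} to $z_n$ and $\Psi_n$, with $K_0=r_n$ and all other $K_i=1$. Every set $U$ in the sum defining $\Delta$ contains $0$. Hence $K_U=r_n$, and $T=U^c$ is a subset of $[m]$ containing $v$. Lemmas~\ref{lem:hub} and~\ref{lem:spectral} give $\lim_nw_T(z_n,\eta/r_n)=0$ for all such $T$, so $\lim_n\Delta\le2^m\sqrt\eta$. As $\eta>0$ is arbitrary,
\begin{equation}
\|z_v\|^2=\langle z_v|x\rangle\le\|z_v\|\,\lim_n\sqrt{F_v(\rho_n,r_n)} .
\end{equation}
Therefore $\|z_v\|^2\le\lim_nF_v(\rho_n,r_n)$. Lemma~\ref{lem:limit} now gives $\lim_nP_\SEP(\rho_n,k_n)\le\sum_v\lim_nF_v(\rho_n,r_n)$, contradicting Eq.~\eqref{eq:contra}.
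\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:resource}]
Standard teleportation through a state of fidelity $G$ with the star acts as a mixture of generalized Pauli errors, in which the identity has weight $G$. Measuring $\cB$ at the hub then succeeds with probability at least $G$. This proves the first inequality, and the second is immediate.

Suppose that, for every $n\ge4$, the last inequality fails with $C=n$ for some $\Theta_n$ and some dimensions $d_i$. We suppress the dependence of the dimensions on $n$. Put
\begin{equation}
N=\prod_id_i,\qquad K_i=\lceil d_i/n\rceil,\qquad r_n=\lceil Nn^{-1/2}\rceil,\qquad k_n=\lceil Nn^{-1/4}\rceil .
\end{equation}
Some $d_i$ exceeds $n$, since otherwise the stars are trivial and $G_v(\Theta_n,\mathbf K)=1$. Hence $N>n$, $k_n/r_n\to\infty$ and $k_n/N\to0$. Let $\Psi_n=\Phi_N\otimes\Theta_n$, where $\Phi_N$ entangles $A_0$ with $\bigotimes_i\CC^{d_i}$. Decompose $x=[\Psi_n]$ as in Eq.~\eqref{eq:decomp}.

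We first pass from bases to Gaussian vectors, writing $k=k_n$. The success probability of a measurement on $\cB$ is the average of its success probabilities on the $k$-element subsets of $\cB$. Thus $\EE_\cB P_\SEP(\cB|\Theta_n)$ is at most the corresponding average for $k$ Haar-random orthonormal vectors. These can be taken to be the columns of $V$ in the polar decomposition $X=V|X|$ of an $N\times k$ complex Gaussian matrix with entries of variance $1/N$. We have
\begin{equation}
\EE\|X-V\|_2^2=\EE\big\||X|-I\big\|_2^2\le\EE\|X^\dagger X-I\|_2^2=k^2/N .
\end{equation}
The columns of $X$, tensored with $\Theta_n$, are the vectors $g_j$ associated with $\Psi_n$. The triangle inequality therefore gives $[\EE_\cB P_\SEP(\cB|\Theta_n)]^{1/2}\le\nu_k(\Psi_n)+\sqrt{k/N}$. By Lemma~\ref{lem:limit},
\begin{equation}\label{eq:basislimit}
\lim_n\EE_\cB P_\SEP(\cB|\Theta_n)\le\sum_v\|z_v\|^2 .
\end{equation}

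Next, let $\cK\subseteq\cH$ be the closed subspace of vectors of the form $[\Phi_N\otimes\theta_n]$. For $T\subseteq[m]$, the marginal of $\Phi_N\otimes\theta_n$ on $T$ is $(I/d_T)\otimes(\theta_n)_T$, where $d_T=\prod_{i\in T}d_i$. Its spectral projectors act only on the resource, so $\sP_T\cK\subseteq\cK$ by Lemma~\ref{lem:spectral}. The projector onto $\cK$ thus commutes with every $\sP_T$, and hence with the projector onto every $\cF_s$. Since $x\in\cK$, we can write $z_v=[\Phi_N\otimes\theta_n]$ with $\|\theta_n\|\le1$.

Let $U\subseteq[m]\setminus\{v\}$ have $K_U>1$, and put $T=[m]\setminus U$. Some $i\in U$ has $d_i>n$, and for it $K_i\le2d_i/n$. All other factors satisfy $K_i\le d_i$. Therefore $K_Ud_T\le2N/n\le r_n$, and
\begin{equation}
w_U\Big(\theta_n,\frac\eta{K_U}\Big)=w_T\Big(\Phi_N\otimes\theta_n,\frac\eta{K_Ud_T}\Big)\le w_T\Big(\Phi_N\otimes\theta_n,\frac\eta{r_n}\Big).
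\end{equation}
Since $v\in T$, the right-hand side has limit zero by Lemmas~\ref{lem:hub} and~\ref{lem:spectral}. Apply Lemma~\ref{lem:merge} to $\theta_n$ and $\Theta_n$ with a trivial reference, and let $\eta\downarrow0$. As $\lim_n\langle\theta_n|\Theta_n\rangle=\|z_v\|^2$, we get $\|z_v\|^2\le\lim_nG_v(\Theta_n,\mathbf K)$. Together with Eq.~\eqref{eq:basislimit}, this contradicts the assumed failure of Eq.~\eqref{eq:resource}.
\end{proof}

\section{Entanglement-distinguishability duality relation}\label{app:rates}

Limits are now ordinary limits. For a state $\sigma$ and $\delta>0$, the typical projector of $\sigma^{\otimes n}$ selects the eigenvalues between $2^{-n(S(\sigma)+\delta)}$ and $2^{-n(S(\sigma)-\delta)}$. Its rank is at most $2^{n(S(\sigma)+\delta)}$, and the weight outside it is exponentially small in $n$. Throughout, $\Psi$ purifies $\rho$.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
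Every party lies in a block of any given partition, so $R^*$ is at most the right-hand side of Eq.~\eqref{eq:minmax}. Conversely, the sets of entropy at most $R^*$ cover $[m]$. Choose a cover by such sets that minimizes the sum of their cardinalities. Suppose that two members $T$ and $U$ intersect. Weak monotonicity,
\begin{equation}
S(\rho_{T\setminus U})+S(\rho_{U\setminus T})\le S(\rho_T)+S(\rho_U),
\end{equation}
lets us replace $T$ by $T\setminus U$, or $U$ by $U\setminus T$. This contradicts minimality. The cover is therefore a partition $\pi$, which proves Eq.~\eqref{eq:minmax}.

Let $R>R^*$, and choose $0<\delta<R-R^*$. Apply the typical projectors of the blocks of $\pi$ to $\Psi^{\otimes n}$. The result is exponentially close to $\Psi^{\otimes n}$ and has rank at most $2^{n(R^*+\delta)}$ on each block. By Lemma~\ref{lem:sep} and the triangle inequality, $\nu_k(\Psi^{\otimes n})$ is exponentially small.

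Let $R<R^*$, let $v$ attain the maximum in $R^*$, and choose $0<\delta<R^*-R$. Use Lemma~\ref{lem:merge} with both vectors equal to $\Psi^{\otimes n}$, with $K_0=k$ and all other $K_i=1$, and with $\eta=2^{-n\delta}$. Every $T\subseteq[m]$ containing $v$ has $S(\rho_T)>R+\delta$, so $\Delta$ is exponentially small. Finally, $\sqrt{P_\LOCC}\ge\sqrt{F_v}\ge1-\sqrt\Delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:region}]
Under Eq.~\eqref{eq:region}, use Lemma~\ref{lem:merge} with both vectors equal to $\Theta^{\otimes n}$, with $K_i=d_i$, and with $\eta=2^{-n\delta}$ for small $\delta>0$. This gives $G_v(\Theta^{\otimes n},\mathbf d)\to1$, and Theorem~\ref{thm:resource} gives the first assertion.

For the converse, fix $\varepsilon$ and the corresponding constant $C$. Given $v$, choose $T\not\ni v$ and $\delta>0$ with $S(\Theta_T)+\delta<\sum_{i\in T}q_i$. The state $\Theta^{\otimes n}$ is $o(1)$-close to a state of Schmidt rank at most $D=2^{n(S(\Theta_T)+\delta)}$ across $T$. The target star is maximally entangled across this cut, with rank $L\ge\prod_{i\in T}(d_i/C)$. LOCC does not increase the Schmidt number, so $G_v(\Theta^{\otimes n},\lceil\mathbf d/C\rceil)\le D/L+o(1)\to0$. Theorem~\ref{thm:resource} bounds the limit superior of the success probability by $\varepsilon$, which was arbitrary.
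\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
Write $S_A=S(\rho_A)$ and $S_B=S(\rho_B)$, and assume without loss of generality that $S_A\le S_B$.

For achievability, use Lemma~\ref{lem:merge} with hub $B$, both vectors equal to $\Psi^{\otimes n}$, $K_0=k$, $K_A=K$ and $\eta=2^{-n\delta}$. The sets $\{0\}$, $\{A\}$ and $\{0,A\}$ have entropies $S(\rho)$, $S_A$ and $S_B$. Thus Eq.~\eqref{eq:dual} implies $\Delta\to0$ for small $\delta>0$. The protocol produces $\Phi_k\otimes\Phi_K$ with fidelity tending to one, and $B$ reads the label from its half of $\Phi_k$.

We turn to the converse. If $R>S(\rho)$, even a global measurement fails, by Theorem~\ref{thm:rate} with $m=1$. For the other two constraints, let $g=\sum_is_i\ket{ii}$ be a vector in Schmidt form. Following Ref.~\cite{VT}, define
\begin{equation}
\sigma_g=\proj g+\sum_{i\ne l}s_is_l\proj{il}.
\end{equation}
This operator is separable. Indeed, it is the average of $\proj\alpha\otimes\proj{\bar\alpha}$, where $\alpha=\sum_i\sqrt{s_i}\,\omega_i\ket i$ and the $\omega_i$ are independent uniform phases. Let $\{\cN_j\}$ be non-entangling, with effects $M_j=\cN_j^\dagger(I)$. A separable state has fidelity at most $1/K$ with $\Phi_K$, so
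\begin{equation}\label{eq:NE}
\bra{\Phi_K}\cN_j(\proj g)\ket{\Phi_K}\le\bra{\Phi_K}\cN_j(\sigma_g)\ket{\Phi_K}\le\frac{\tr M_j\sigma_g}K .
\end{equation}

Let $\Pi_A$ and $\Pi_B$ be the local typical projectors, with ranks $D_A$ and $D_B$. Replacing $\Psi^{\otimes n}$ by $\Psi'=(\Pi_A\otimes\Pi_B)\Psi^{\otimes n}$ changes $\sqrt{J_\NE}$ by $o(1)$. The vectors $g_j$ then lie in the range of $\Pi_A\otimes\Pi_B$. Since $\tr\sigma_g=(\sum_is_i)^2\le D_A\|g\|^2$, Eq.~\eqref{eq:NE} gives $\sqrt{J_\NE}\le\sqrt{D_A/K}+o(1)$. For small $\delta$, this settles the case $E>S_A$.

Both marginals $\Psi'_A$ and $\Psi'_B$ have norm at most $2^{-n(S_A-\delta)}$. By Wick's formula, the Schmidt coefficients of each $g_j$ satisfy
\begin{equation}
\EE\sum_is_i^4=\tr\big[(\Psi'_A)^2\big]+\tr\big[(\Psi'_B)^2\big]\le2^{1-n(S_A-\delta)} .
\end{equation}
Put $\lambda=2^{-n(S_A-2\delta)}$, and write $g_j=g_j'+g_j''$, where $g_j'$ keeps the Schmidt terms with $s_i^2\le\lambda$. Then $\EE\|g_j''\|^2\le2^{1-n\delta}$, and $\sigma_{g_j'}\le\proj{g_j'}+\lambda\,\Pi_A\otimes\Pi_B$. Summing Eq.~\eqref{eq:NE} over $j$ and using $\sum_jM_j=I$, we obtain for every non-entangling instrument
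\begin{equation}
\frac1k\sum_j\bra{\Phi_K}\cN_j(\proj{g_j'})\ket{\Phi_K}\le\frac1{kK}\sum_j\|g_j\|^2+\frac{\lambda D_AD_B}{kK}.
\end{equation}
Take the supremum and the expectation, and restore the $g_j''$ by the triangle inequality. This gives
\begin{equation}
\sqrt{J_\NE(\rho^{\otimes n},k,K)}\le\Big(\frac1K+\frac{2^{n(S_B+4\delta)}}{kK}\Big)^{1/2}+o(1)
\end{equation}
for any choice of $k$ and $K$. If $E>0$ and $R+E>S_B$, the right-hand side tends to zero for small $\delta$. If $R>S_B$ and $K=2$, it tends to $1/\sqrt2$ for small $\delta$, which proves Eq.~\eqref{eq:oneebit}.
\end{proof}

\end{document}
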